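# Cut Dimension: Minimax Regret for Optimizing Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many expensive objectives are computed by a network of unknown functions whose intermediate outputs can be observed. Algorithms that model each node separately work well in practice, but optimal nonparametric rates have been known only for a few layered architectures, where they equal the black-box rate. We determine the minimax simple and cumulative regret, up to logarithmic factors, for every directed acyclic graph and every assignment of Hölder smoothness to its nodes. The result covers deterministic networks, networks with a noisy reward, and soft-intervention models with propagating noise. The rate is governed by the *cut dimension*, the value of a linear program on the graph. For Lipschitz nodes it is a minimum vertex cut. For rougher nodes it is a maximum flow with gains and can be fractional. A single multiscale algorithm attains the rate. For Lipschitz Matérn networks we obtain the optimal exponent at every depth, whereas the bound for model-based causal Bayesian optimization becomes vacuous in deep networks.

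## 1 Introduction

Bayesian optimization is a standard tool for tuning systems that are costly to evaluate. Many such systems, including manufacturing lines and chains of simulators, consist of stages whose outputs can be measured. The agent chooses the external settings, and each stage responds to the outputs of earlier stages. Astudillo and Frazier [2021] formalized these systems as *function networks* and showed empirically that modeling each stage can greatly accelerate optimization.

We ask how large this acceleration can be for a given network. Two dimensions suggest themselves. A black-box method pays for the number of action coordinates, while a method that learns each node on its whole domain pays for the largest in-degree. Both can be far too pessimistic, because a node only needs to be learned on the inputs that the rest of the network can deliver to it.

Existing theory does not settle the question. Matching bounds cover chains and fully connected layered networks [Li and Scarlett, 2024], where a single node reads every action coordinate. For general graphs, known upper bounds depend on in-degrees, and their exponent can deteriorate with depth [Sussex et al., 2023].

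We identify the largest possible dimension of the set of inputs reaching a node, which we call its *cut dimension*. Bottlenecks decrease it. Rough functions increase it, in the way that a Hölder curve can fill a square. A linear program accounts for both effects exactly.

Our contributions are: *(a)* the minimax regret exponent for every graph and smoothness profile, *(b)* an optimistic algorithm attaining it, together with the same Bayesian guarantee for Thompson sampling under any prior, *(c)* a random construction of networks whose reachable inputs attain the cut dimension, which yields the matching lower bound, and *(d)* optimal rates for Lipschitz Matérn networks of any depth.

## 2 Related Work

For a single $\beta$-smooth function of $d$ variables, the noise-free simple regret is of order $T^{-\beta/d}$ [Novak, 1988; Bull, 2011]. With noise, the cumulative regret is $T^{(\beta+d)/(2\beta+d)}$ up to logarithms [Scarlett et al., 2017; Liu et al., 2021]. These are the one-node cases of our result.

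For networks, Astudillo and Frazier [2021] prove consistency, and Kusakawa et al. [2022] analyze cascades. The two closest works are Li and Scarlett [2024] and Sussex et al. [2023]. The first gives upper and lower bounds for noise-free layered networks, with the black-box exponent. The second allows general graphs and propagating noise. Its bound scales as $b_T^H\sqrt{T\Gamma_T}$, where $H$ is the depth, $b_T$ is a confidence multiplier, and $\Gamma_T$ is the information gain of a node. Yan et al. [2024] obtain a bound involving the product of the eluder dimension and the metric entropy of a node's function class. For smoothness classes, both factors are governed by the in-degree. Huang et al. [2026] survey the area.

Appendix A describes the earlier techniques used in our proofs.

## 3 Problem Formulation and Notation

Let $G$ be a known directed acyclic graph with $n$ vertices. Its roots form the set $\mathcal A$ of *actions*, with $|\mathcal A|=N$. The other vertices form the set $\mathcal M$ of *mechanisms*. Every vertex has a directed path to the reward vertex $Y\in\mathcal M$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $d_v$ for their number.

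At each time $t=1,\dots,T$, the agent *(i)* chooses $a_t\in[0,1]^{\mathcal A}$, *(ii)* observes the value of every vertex, and *(iii)* receives the value of $Y$ as its reward. Under action $a$, the values are
$$
X_u=a_u\quad(u\in\mathcal A),\qquad X_v=f_v(Z_v)+\sigma_v\omega_v,\quad Z_v:=X_{\mathrm{pa}(v)}\quad(v\in\mathcal M).
$$
The $\omega_v$ are standard Gaussian and independent across vertices and rounds.

**Smoothness.** Each unknown $f_v:\mathbb R^{d_v}\to\mathbb R$ lies in the Hölder ball $\mathcal F_v$ of known order $\beta_v>0$ and radius $L>0$. That is, with $k=\lceil\beta_v\rceil-1$, its derivatives of order at most $k$ are bounded by $L$, and those of order $k$ are $(\beta_v-k)$-Hölder with constant $L$. Distances between inputs are in $\ell_\infty$. We set $\alpha_v=\min\{\beta_v,1\}$ and $\mathcal F=\prod_v\mathcal F_v$.

**Noise.** A set $\mathcal S\subseteq\mathcal M$ of *stochastic* vertices has known scales $\sigma_v\in[0,1]$, and $\sigma_v=0$ elsewhere. We assume that each $v\in\mathcal S\setminus\{Y\}$ has a *private action*, meaning an action whose only child is $v$. This includes three standard models:

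- deterministic networks on any graph ($\mathcal S=\emptyset$);
- a noisy reward on any graph ($\mathcal S=\{Y\}$);
- soft interventions as in Sussex et al. [2023], where $\mathcal S=\mathcal M$ and every mechanism other than $Y$ has its own action.

**Regret.** Let $\mu_f(a)=\mathbb E[X_Y]$ and $\mu_f^*=\max_a\mu_f(a)$. After $T$ rounds the agent recommends an action $\hat a$. The minimax cumulative and simple regrets are
$$
\mathrm R_T=\sup_\sigma\inf_{\rm Alg}\sup_{f\in\mathcal F}\mathbb E\sum_{t=1}^T\big(\mu_f^*-\mu_f(a_t)\big),\qquad
\mathrm{SR}_T=\sup_\sigma\inf_{\rm Alg}\sup_{f\in\mathcal F}\mathbb E\big[\mu_f^*-\mu_f(\hat a)\big].
$$
Throughout, $T\ge3$ and $\ell=\log T$. Positive constants $c,C$ depend only on $(G,\beta,L)$ and may change between lines. The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ also hide powers of $\ell$.

## 4 Methodology: Multiscale Optimism for Function Networks

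We regress each mechanism on the inputs it actually receives. Since their geometry is unknown, we constrain the residuals locally and at all scales.

### 4.1 Multiscale Confidence Sets

Fix $v\in\mathcal M$ and a scale $j\in\{0,\dots,J\}$, where $J=\lceil\log_2T\rceil$. Suppressing $v$ from the notation, put
$$
\delta_j=2^{-j},\qquad \eta_j=\delta_j^{\beta_v},\qquad n_j=1+\sigma_v^2/\eta_j^2 .
$$
Partition $\mathbb R^{d_v}$ into half-open cubes of side $\delta_j$. For a cube $Q$ with lower corner $z_Q$, let $\phi_Q(z)\in\mathbb R^{m_v}$ list the monomials of degree at most $\lfloor\beta_v\rfloor$ in $(z-z_Q)/\delta_j$.

Each cube keeps a set $I_{Q,t}$ of rounds *recorded* before time $t$, and a matrix
$$
\Sigma_{Q,t}=\eta_j^2I+\sum_{s\in I_{Q,t}}\phi_Q(Z_{v,s})\phi_Q(Z_{v,s})^\top .
$$
Round $t$ is recorded in $Q$ if $Z_{v,t}\in Q$ and $\|\phi_Q(Z_{v,t})\|^2_{\Sigma_{Q,t}^{-1}}>1/n_j$.

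Let $\lambda_j^2=m_v\log(1+T/\eta_j^2)+8\ell$. The confidence set $\mathcal C_t$ consists of all $g\in\mathcal F$ such that, for every $v$, $j$ and $Q$,
$$
\Big\|\sum_{s\in I_{Q,t}}\big(X_{v,s}-g_v(Z_{v,s})\big)\phi_Q(Z_{v,s})\Big\|_{\Sigma_{Q,t}^{-1}}\le\sigma_v\lambda_j. \tag{1}
$$

### 4.2 Action Selection

**Algorithm 1: Multiscale Optimism**

**Inputs:** graph $G$, classes $\mathcal F_v$, scales $\sigma_v$, horizon $T$.

1. **For** $t=1,\dots,T$:
   - **Choose** $(g_t,a_t)$ maximizing $\mu_g(a)$ over $\mathcal C_t\times[0,1]^{\mathcal A}$. If $\mathcal C_t$ is empty, use $\mathcal F$ in its place.
   - **Play** $a_t$, observe all vertices, and update the records.
2. **Recommend** the played action with the largest reward if $\mathcal S=\emptyset$, and a uniformly random played action otherwise.

The maximum exists because $\mathcal C_t$ is compact under locally uniform convergence and $\mu$ is continuous. We also consider *Thompson sampling*, which starts from a prior on $\mathcal F$, draws $g_t$ from the posterior, and plays a maximizer of $\mu_{g_t}$.

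## 5 Theoretical Guarantees

As a baseline, consider an agent that knows the graph but sees only the reward.

**Proposition 1.** *For any graph with $\mathcal S=\emptyset$, an agent observing only $X_Y$ has worst-case simple regret at least $cT^{-2\beta_Y/N}$.*

Knowing the structure therefore does not remove the curse of dimensionality in $N$. Intermediate observations can remove it, as the following results show. All proofs are in Appendix B.

### 5.1 Regret Analysis for Hölder Networks

**Definition 1 (Cut dimension).** For $v\in\mathcal M$, let $D_v$ be the minimum of $\sum_us_u$ over nonnegative vertex weights $s$ such that
$$
\sum_{i=0}^k s_{u_i}\prod_{l=i+1}^k\alpha_{u_l}\ \ge\ 1 \tag{2}
$$
for every directed path $u_0\to\dots\to u_k$ with $k\ge0$, $u_0\in\mathcal A$ and $u_k\in\mathrm{pa}(v)$.

We always have $1\le D_v\le d_v$. If every $\alpha_u=1$, Menger's theorem shows that $D_v$ equals $w_v$, the largest number of vertex-disjoint paths from $\mathcal A$ to $\mathrm{pa}(v)$. In general, the dual program is a maximum flow in which each vertex emits at most one unit and mechanism $u$ multiplies its inflow by $1/\alpha_u$.

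The cut dimension describes the network upstream of $v$. The downstream part enters through
$$
\gamma_v=\min_{v=u_0\to\dots\to u_k=Y}\ \prod_{i=1}^k\alpha_{u_i},\qquad \gamma_Y=1,
$$
since an error $\eta$ at $v$ can move the reward by order $\eta^{\gamma_v}$. Define
$$
p=\max\left\{\max_{v\in\mathcal M}\frac{D_v}{\beta_v\gamma_v},\ \ \max_{v\in\mathcal S}\Big(2+\frac{D_v}{\beta_v}\Big)\right\}, \tag{3}
$$
omitting the second term if $\mathcal S=\emptyset$.

**Theorem 1.** *For every $f\in\mathcal F$ and all admissible $\sigma$, Algorithm 1 has expected cumulative regret $\widetilde{\mathcal O}(T^{(1-1/p)_+})$ and expected simple regret $\widetilde{\mathcal O}(T^{-1/p})$. For every prior on $\mathcal F$, Thompson sampling has Bayesian cumulative regret $\widetilde{\mathcal O}(T^{(1-1/p)_+})$.*

Neither algorithm needs to compute $D_v$, $\gamma_v$ or $p$. The next result shows that the exponent cannot be improved on any graph.

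**Theorem 2.** *For every $G$, $\beta$ and $\mathcal S$, we have $\mathrm R_T=\widetilde\Omega(T^{(1-1/p)_+})$ and $\mathrm{SR}_T=\widetilde\Omega(T^{-1/p})$.*

Together, the theorems give
$$
\mathrm R_T=\widetilde\Theta\big(T^{(1-1/p)_+}\big),\qquad \mathrm{SR}_T=\widetilde\Theta\big(T^{-1/p}\big).
$$
The noisy term in (3) does not involve $\gamma_v$. Noise makes a node harder to estimate, but it also smooths the response of the network downstream.

### 5.2 Regret Analysis for Matérn Networks

Analyses of kernelized networks commonly assume that each mechanism is Lipschitz and has bounded RKHS norm. In that setting the cut dimension is an ordinary vertex cut.

**Corollary 1.** *Let $\mathcal F_v$ instead consist of the $L$-Lipschitz functions of norm at most $L$ in the RKHS of a fixed Matérn kernel of smoothness $\nu_v>0$ on $\mathbb R^{d_v}$. Then Theorems 1 and 2 hold with $\beta_v=\max\{\nu_v,1\}$, $\gamma_v=1$ and $D_v=w_v$. The upper bounds also hold when the $\omega_v$ have any known centered $1$-subgaussian laws.*

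## 6 Illustrative Examples

**A bottleneck.** Let $N\ge2$ actions feed a binary tree of mechanisms. The output of the tree feeds $m$ parallel mechanisms, all of which feed a noisy reward. If every mechanism has smoothness $\beta\ge1$, then $D_v=2$ inside the tree and $D_v=1$ elsewhere. The cumulative regret is $\widetilde\Theta(T^{(\beta+1)/(2\beta+1)})$. This is the one-dimensional rate, although the action dimension $N$ and the in-degree $m$ are arbitrary.

**A rough layer.** Give the parallel mechanisms smoothness $\kappa<1$ instead. Then $D_Y=\min\{m,1/\kappa\}$ and
$$
p=\max\big\{2/(\kappa\beta),\ 1/\kappa,\ 2+D_Y/\beta\big\}.
$$
For $\beta=2$, $\kappa=2/3$ and $m\ge2$, we get $D_Y=3/2$ and regret $\widetilde\Theta(T^{7/11})$.

**A deep noisy network.** In the soft-intervention model, private actions give $D_v=d_v$. With Matérn smoothness $\nu\ge1$ and largest in-degree $d$, the regret is $\widetilde\Theta(T^{(\nu+d)/(2\nu+d)})$ at every depth. The standard estimates $\Gamma_T=\widetilde{\mathcal O}(T^{d/(2\nu+d)})$ and $b_T=\widetilde{\mathcal O}(\sqrt{\Gamma_T})$ make the earlier bound $b_T^H\sqrt{T\Gamma_T}$ vacuous once $Hd\ge2\nu$.

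## 7 Discussion and Future Work

The regret exponent of a function network is set by its hardest node. The difficulty of a node depends on its smoothness, its noise, the dimension that can flow into it, and the amplification of its errors downstream.

Several questions remain. Our guarantees are statistical: optimizing over $\mathcal C_t$ may be expensive, and the constants and logarithmic factors can grow exponentially with $n$. The minimax value takes the worst case over noise scales, so particular scales may allow faster rates. Finally, we do not determine the rate when an intermediate stochastic vertex has no private action. Theorem 2 still holds there, and Theorem 1 applies after adding dummy actions, but the two exponents can differ.

## Appendix A: Further Related Work

Our upper bound charges regret to confidence widths at realized intermediate values. Osband and Van Roy [2014] do this along trajectories in reinforcement learning, and Brooks et al. [2025] do it for bandits whose actions generate an observed random treatment. Counting large widths, and transferring optimistic bounds to Thompson sampling, follow Russo and Van Roy [2014]. The confidence sets combine local polynomial bandits [Liu et al., 2021], multiscale residual constraints [Nemirovski, 2000], and the practice of keeping only informative rounds [Zhang et al., 2023].

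The product $\beta_v\gamma_v$ is the effective smoothness in compositional regression [Schmidt-Hieber, 2020], where the accompanying dimension is the in-degree. Our lower bound adapts random coding arguments for network capacity [Ahlswede et al., 2000; Avestimehr et al., 2011] to Hölder maps. Bounding dimension through collisions of random pairs is the energy method of fractal geometry [Kaufman, 1968], which Hunt [1998] applies to random Weierstrass series.

## Appendix B: Further Theoretical Discussion

The proofs are arranged as follows:

- B.1: the lower bound for reward-only feedback (Proposition 1).
- B.2: the upper bounds (Theorem 1).
- B.3: the minimax lower bound (Theorem 2).
- B.4: the extension to Matérn networks (Corollary 1).

Fix a smooth, odd, compactly supported function $\chi$ with $\chi(x)=x$ on $[-1,1]$, $x\chi(x)\ge0$ and $|\chi|\le2$. In each dimension $d$, fix a smooth bump $B:\mathbb R^d\to[0,1]$ supported in $[-1/2,1/2]^d$ with $B(0)=1$.

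### B.1 Lower Regret Bound for Reward-Only Feedback

Both lower bounds use the following standard argument.

**Lemma 1.** *Consider instances $0,1,\dots,K$ and disjoint action sets $E_1,\dots,E_K$. Suppose that in instance $i\ge1$, every action outside $E_i$ is at least $\Delta$-suboptimal and has the same observation law as in instance $0$. Suppose also that either*

*(a) $K\ge4T$, or*

*(b) $K\ge4$, and for every action and every $i$, the observation laws in instances $0$ and $i$, in this order, have KL divergence at most $K/(2T)$.*

*Then, on average over $i\ge1$, every agent has cumulative regret at least $T\Delta/4$ and simple regret at least $\Delta/4$.*

*Proof.* Let $P_i$ be the law of the interaction in instance $i$, and let $N_i$ count the plays in $E_i$. Then $\sum_i\mathbb E_0N_i\le T$. In case (a), coupling until the first play in $E_i$ gives $\mathrm{TV}(P_0,P_i)\le\mathbb E_0N_i$. In case (b), the chain rule and Pinsker's inequality give $\mathrm{TV}(P_0,P_i)\le\sqrt{K\mathbb E_0N_i/(4T)}$. In both cases the average distance is at most $1/2$.

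Under $P_0$, both $N_i/T$ and $\mathbf 1\{\hat a\in E_i\}$ average to at most $1/K\le1/4$ over $i$. Their expectations under $P_i$ therefore average to at most $3/4$. ∎

*Proof of Proposition 1.* Let every vertex other than $Y$ select one of its children. For a target action $a^*$ and $u\in\mathcal M$, define
$$
W_u(z)=c_0\sum_q\chi(z_q)+c_0\sum_b\chi(z_b-a_b^*)^2,
$$
where $q$ ranges over the mechanisms and $b$ over the actions that selected $u$. Choose $c_0\le1$ so small that $W_u\in\mathcal F_u$ and $|W_u|\le1$. Set $f_u=W_u$ for $u\ne Y$, and $f_Y=c\delta^{\beta_Y}B(W_Y/\delta)$. For small $c$, this lies in $\mathcal F_Y$ for every $\delta\le1$.

Under action $a$, we have $W_Y=\sum_bc_0^{k_b}(a_b-a_b^*)^2$ with $1\le k_b\le n$. The reward is thus $c\delta^{\beta_Y}$ at $a^*$, and it vanishes unless $\|a-a^*\|_\infty\le C\sqrt\delta$. When $\delta$ is a small multiple of $T^{-2/N}$, there are $4T$ targets with disjoint such neighborhoods. Apply Lemma 1(a), with the zero network as instance $0$. ∎

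### B.2 Upper Regret Bounds

Besides compactness, we use only two properties of each $f_v\in\mathcal F_v$. Both follow from the definition and Taylor's theorem.

**(P1)** $|f_v|\le C$ and $|f_v(z)-f_v(z')|\le C\|z-z'\|_\infty^{\alpha_v}$.

**(P2)** On any cube of side $\delta\le1$, $f_v$ is uniformly within $C\delta^{\beta_v}$ of a polynomial of degree at most $\lfloor\beta_v\rfloor$.

#### B.2.1 Size of the Reachable Set

**Lemma 2.** *Fix $f\in\mathcal F$, $v\in\mathcal M$ and $\delta\in(0,1]$. As $a$ ranges over $[0,1]^{\mathcal A}$ and the $\omega_u$, $u\in\mathcal S$, range over $[-3\sqrt\ell,3\sqrt\ell]$, the input $Z_v$ meets at most $C\ell^{n/2}\delta^{-D_v}$ cubes of a grid of side $\delta$.*

*Proof.* Take optimal weights $s$ in Definition 1. For each stochastic proper ancestor $u$ of $v$, move the weight of one private action $b$ onto $u$. Every path in (2) containing $b$ begins with $b\to u$, and $s_u$ has at least as large a coefficient on it as $s_b$. The weights therefore remain feasible and optimal.

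For proper ancestors $u$ of $v$, define
$$
r_u=s_u\quad(u\in\mathcal A),\qquad r_u=s_u+\alpha_u\min_{q\in\mathrm{pa}(u)}r_q\quad(u\in\mathcal M).
$$
Then $r_u$ is the minimum of the left side of (2) over paths from $\mathcal A$ to $u$. Hence $r_q\ge1$ for $q\in\mathrm{pa}(v)$. For stochastic $u$ we have $r_u=s_u$, because it has an action parent of weight zero.

Process these ancestors in topological order, refining a partition of the set of pairs $(a,\omega)$. When processing $u$, split every part according to the value of $X_u$, so that $X_u$ varies by at most $\delta^{r_u}$ on each new part.

- An action requires at most $2\delta^{-s_u}$ pieces per part.
- A stochastic mechanism has range of length at most $C\sqrt\ell$, so it requires at most $C\sqrt\ell\,\delta^{-s_u}$ pieces.
- A deterministic mechanism already varies by at most $C\delta^{\alpha_u\min_qr_q}$ on each part, by (P1). It requires at most $C\delta^{-s_u}$ pieces.

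We end with at most $C\ell^{n/2}\delta^{-D_v}$ parts. On each, $Z_v$ has diameter at most $\delta$ and so meets at most $3^{d_v}$ cubes. ∎

#### B.2.2 Propagation of Errors

Define $\psi_v(x)=x\max\{x,\sigma_v\}^{\gamma_v-1}$ for $x>0$, and $\psi_v(0)=0$. This function is increasing and satisfies $\psi_v(1)=1$, $\psi_v(x)\le x^{\gamma_v}$, and $\psi_v(bx)\le b\psi_v(x)$ for $b\ge1$.

**Lemma 3.** *For all $f,g\in\mathcal F$ and every action $a$,*
$$
|\mu_g(a)-\mu_f(a)|\le C\sum_{v\in\mathcal M}\mathbb E_{f,a}\,\psi_v\big(|g_v(Z_v)-f_v(Z_v)|\big).
$$

*Proof.* Replace the mechanisms of $g$ by those of $f$ one at a time, in topological order. When $v$ is replaced, all earlier vertices follow $f$. Condition on their values, and let $h(x)$ be the expected reward when $X_v=x$ and later vertices follow $g$.

We claim that $|h(x)-h(x')|\le C|x-x'|^{\gamma_v}$. This is immediate for $v=Y$. Otherwise, use the same later noises for both values. If $|x-x'|\le1$, then (P1) and induction show that each descendant $u$ changes by at most $C|x-x'|^{\gamma}$, where $\gamma$ is the least product of $\alpha$'s along a path from $v$ to $u$, excluding $v$. If $|x-x'|>1$, the claim follows from the boundedness of $g_Y$.

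The function $\bar h(x)=\mathbb E\,h(x+\sigma_v\omega)$ satisfies the same Hölder bound. If $\sigma_v>0$, differentiating the Gaussian density also gives
$$
|\bar h'(x)|=\sigma_v^{-1}\big|\mathbb E[\omega\,(h(x+\sigma_v\omega)-h(x))]\big|\le C\sigma_v^{\gamma_v-1}.
$$
The two bounds yield $|\bar h(x)-\bar h(x')|\le C\psi_v(|x-x'|)$. The replacement at $v$ changes the mean reward by the expectation of $\bar h(f_v(Z_v))-\bar h(g_v(Z_v))$. Summing over $v$ proves the lemma. ∎

#### B.2.3 Confidence Widths

Let $\mathcal E$ be the event that $f\in\mathcal C_t$ and $|\omega_{v,t}|\le3\sqrt\ell$ for all $t\le T$ and $v\in\mathcal S$.

**Lemma 4.** *We have $\mathbb P(\mathcal E^c)\le CT^{-2}$, and $\mathcal E$ always holds if $\mathcal S=\emptyset$.*

*Proof.* We use Theorem 1 of Abbasi-Yadkori et al. [2011]. It states that for predictable vectors $x_s$, conditionally $1$-subgaussian noises $\omega_s$, a fixed $\Sigma_0\succ0$, and $\Sigma_t=\Sigma_0+\sum_{s<t}x_sx_s^\top$, with probability at least $1-\rho$,
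$$
\Big\|\sum_{s<t}\omega_sx_s\Big\|^2_{\Sigma_t^{-1}}\le\log\frac{\det\Sigma_t}{\det\Sigma_0}+2\log\frac1\rho\quad\text{for all }t.
$$
Fix $v$, $j$ and $i\le T$, and let $Q$ be the $i$-th distinct cube visited by $Z_v$ at scale $j$. Set $x_s=\phi_Q(Z_{v,s})$ if round $s$ is recorded in $Q$, and $x_s=0$ otherwise. This vector is determined before $\omega_{v,s}$ is drawn. Since $\|x_s\|_2^2\le m_v$, we have
$$
\det\Sigma_{Q,t}/\det(\eta_j^2I)\le(1+T/\eta_j^2)^{m_v}. \tag{4}
$$
With $\rho=T^{-4}$, the cited bound gives (1) for $g=f$. A union bound over $(v,j,i)$ and the subgaussian tail bound prove the first claim. If $\mathcal S=\emptyset$, all residuals of $f$ are zero. ∎

**Lemma 5.** *Each cube at scale $j$ records at most $Cn_j\ell$ rounds. If $f,g\in\mathcal C_t$ and round $t$ is not recorded for $v$ at scale $j$, then $|g_v(Z_{v,t})-f_v(Z_{v,t})|\le C\sqrt\ell\,\eta_j$.*

*Proof.* Each record multiplies the determinant by more than $1+1/n_j\ge2^{1/n_j}$. The first claim follows from (4) and $\log(1/\eta_j)\le C\ell$.

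Let $Q$ contain $Z_{v,t}$. Write $h=g_v-f_v$, $\Sigma=\Sigma_{Q,t}$ and $\phi_s=\phi_Q(Z_{v,s})$. By (P2), $h=\langle\theta,\phi_Q\rangle+e$ on $Q$, with $|e|\le C\eta_j$. The polynomial is bounded by $C$ on the rescaled cube, so $\|\theta\|_2\le C$. Summing over recorded rounds,
$$
\Sigma\theta=\eta_j^2\theta+\sum_sh(Z_{v,s})\phi_s-\sum_se(Z_{v,s})\phi_s .
$$
In the norm $\|\cdot\|_{\Sigma^{-1}}$, the first term is at most $C\eta_j$. The second is at most $2\sigma_v\lambda_j$, by (1) for $f$ and $g$. The third is at most $C\eta_j\sqrt{|I_{Q,t}|}$, because $\sum_s\phi_s\phi_s^\top\preceq\Sigma$.

Since $\sigma_v\le\eta_j\sqrt{n_j}$ and $\lambda_j\le C\sqrt\ell$, we obtain $\|\theta\|_\Sigma\le C\eta_j\sqrt{n_j\ell}$. An unrecorded round has $\|\phi_t\|_{\Sigma^{-1}}\le n_j^{-1/2}$, so Cauchy–Schwarz completes the proof. ∎

#### B.2.4 Proof of Theorem 1

Let $\Delta_{v,t}=|g_{t,v}(Z_{v,t})-f_v(Z_{v,t})|$. Suppose that $\mathcal E$ holds and $g_t\in\mathcal C_t$ for all $t$. Lemmas 2 and 5 give, for every scale $j$,
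$$
\#\{t:\Delta_{v,t}>C\sqrt\ell\,\eta_j\}\le C\ell^n\,\eta_j^{-D_v/\beta_v}\big(1+\sigma_v^2/\eta_j^2\big). \tag{5}
$$
Next, for $\eta\in(0,1]$,
$$
\eta^{-D_v/\beta_v}\big(1+\sigma_v^2/\eta^2\big)\le2\psi_v(\eta)^{-p}. \tag{6}
$$
If $\sigma_v\le\eta$, this follows from $\psi_v(\eta)=\eta^{\gamma_v}$ and $p\gamma_v\ge D_v/\beta_v$. Otherwise $v\in\mathcal S$, and both terms of (3) give
$$
\psi_v(\eta)^{-p}=(\sigma_v/\eta)^p\sigma_v^{-p\gamma_v}\ge(\sigma_v/\eta)^{2+D_v/\beta_v}\sigma_v^{-D_v/\beta_v}=\eta^{-D_v/\beta_v}\sigma_v^2/\eta^2 .
$$

The sequence $\psi_v(\eta_j)$ starts at $1$ and decreases by a factor of at most $2^{\beta_v}$ per step. Its last term is at most $T^{-\beta_v\gamma_v}\le T^{-1/p}$, since $D_v\ge1$. Given $\varepsilon\in[T^{-1/p},1]$, apply (5) and (6) at the first $j$ with $\psi_v(\eta_j)\le\varepsilon$. This yields
$$
\#\{t:\psi_v(\Delta_{v,t})>C_1\sqrt\ell\,\varepsilon\}\le C_2\ell^n\varepsilon^{-p}. \tag{7}
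$$
Enlarge the constants so that $C_2\ge1$ and $\psi_v(\Delta_{v,t})\le C_1$ always. Integrating (7),
$$
\sum_t\psi_v(\Delta_{v,t})\le C_1\sqrt\ell\Big(T^{1-1/p}+C_2\ell^n\int_{T^{-1/p}}^1\varepsilon^{-p}\,d\varepsilon\Big)=\widetilde{\mathcal O}\big(T^{(1-1/p)_+}\big). \tag{8}
$$

*Cumulative regret.* On $\mathcal E$, Algorithm 1 has $g_t\in\mathcal C_t$ and $\mu_f^*\le\mu_{g_t}(a_t)$. Applying Lemma 3 conditionally on the past bounds its expected regret by
$$
CT\,\mathbb P(\mathcal E^c)+C\,\mathbb E\sum_{v,t}\psi_v(\Delta_{v,t}).
$$
Lemma 4 and (8) give the claim.

*Simple regret.* If $\mathcal S\ne\emptyset$, then $p>2$, and we divide the cumulative bound by $T$. If $\mathcal S=\emptyset$, take $\varepsilon=(2nC_2\ell^n/T)^{1/p}$. We may assume $\varepsilon\le1$, since the claim is otherwise trivial. By (7), some round has $\psi_v(\Delta_{v,t})\le C_1\sqrt\ell\,\varepsilon$ for all $v$. The network is deterministic, so Lemma 3 and optimism bound that round's regret by $C\sqrt\ell\,\varepsilon$. The recommended action is at least as good.

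*Thompson sampling.* Given the past, $g_t$ and $f$ have the same law, and $\mathcal C_t$ is determined. Hence $\mathbb E\mu_f^*=\mathbb E\mu_{g_t}(a_t)$ and $\mathbb P(g_t\notin\mathcal C_t)\le CT^{-2}$. The hypotheses of (8) therefore fail with probability at most $C/T$. Lemma 3, applied conditionally on $f$, $g_t$ and the past, gives the same cumulative bound. ∎

### B.3 Minimax Lower Regret Bound

We first show that the exponent in Lemma 2 is attained.

**Lemma 6.** *Fix $v\in\mathcal M$ and $\delta\in(0,1/10]$. There are noise-free mechanisms $f_u\in\mathcal F_u$ for the non-action proper ancestors of $v$, and*
$$
K\ge c\,\delta^{-D_v}\log^{-n}(1/\delta)
$$
*actions, whose inputs $z_1,\dots,z_K$ at $v$ are pairwise more than $\delta$ apart.*

*Proof.* Draw the mechanisms at random, with all coefficients independent and uniform on $[-1,1]$:
$$
f_u(z)=\begin{cases}
c\displaystyle\sum_{q\in\mathrm{pa}(u)}\xi_{u,q}\,\chi(z_q), & \beta_u\ge1,\\[3mm]
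c\displaystyle\sum_{q\in\mathrm{pa}(u)}\sum_{i\ge0}2^{-i\beta_u}\big(\xi_{u,q,i}\cos(2^iz_q)+\xi'_{u,q,i}\sin(2^iz_q)\big), & \beta_u<1.
\end{cases}
$$
For $\beta<1$ we have $\sum_i2^{-i\beta}\min\{2,2^ir\}\le Cr^\beta$. Thus, for small $c$, every realization lies in $\mathcal F_u$, is bounded by $1/2$, and is $\alpha_u$-Hölder with constant at most $1$.

*Anticoncentration.* Fix $z,z'\in[-1,1]^{d_u}$ with $r=\|z-z'\|_\infty\in(0,1]$, attained at coordinate $q$. The difference $f_u(z)-f_u(z')$ is a linear form in the random coefficients, and one of its weights has magnitude at least $cr^{\alpha_u}$. This is clear for $\beta_u\ge1$. For $\beta_u<1$, choose $i$ with $2^ir\in(1/2,1]$. Then $2^{-i\beta_u}\ge r^{\beta_u}$, and the points on the unit circle at angles $2^iz_q$ and $2^iz_q'$ are at least $2\sin(1/4)$ apart. Conditioning on all other coefficients gives
$$
\mathbb P\big(|f_u(z)-f_u(z')|\le xr^{\alpha_u}\big)\le Cx\qquad(x>0). \tag{9}
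$$

*A collision defines a cut.* Draw two independent uniform actions $a,a'$, and let $\Delta_u=|X_u(a)-X_u(a')|\le1$. For proper ancestors $u$ of $v$, put
$$
U_u=\Delta_u\quad(u\in\mathcal A),\qquad U_u=\frac{\Delta_u}{(\max_{q\in\mathrm{pa}(u)}\Delta_q)^{\alpha_u}}\quad(u\in\mathcal M).
$$
Reveal the vertices in topological order. By (9), each $U_u$ lies in $(0,1]$ almost surely, and $\mathbb P(U_u\le x\mid\text{earlier vertices})\le Cx$.

Let $\rho=2\delta$, and suppose that $\|Z_v(a)-Z_v(a')\|_\infty\le\rho$. Set $s_u=\log U_u/\log\rho\ge0$ on proper ancestors and $s_u=0$ elsewhere. Along any path in Definition 1, we have $\Delta_{u_i}\ge U_{u_i}\Delta_{u_{i-1}}^{\alpha_{u_i}}$. Iterating,
$$
\rho\ \ge\ \Delta_{u_k}\ \ge\ \rho^{\sum_is_{u_i}\prod_{l>i}\alpha_{u_l}}.
$$
So $s$ satisfies (2). It follows that $\sum_us_u\ge D_v$, that is, $\prod_uU_u\le\rho^{D_v}$.

*Collisions are rare.* Let $\theta=1-1/\log(1/\rho)\in(0,1)$. Integrating the tail bound gives $\mathbb E[U_u^{-\theta}\mid\text{earlier vertices}]\le C/(1-\theta)$. By Markov's inequality,
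$$
\mathbb P\big(\|Z_v(a)-Z_v(a')\|_\infty\le\rho\big)\le\rho^{\theta D_v}\big(C\log(1/\rho)\big)^n\le C\delta^{D_v}\log^n(1/\delta).
$$
Fix a realization of the mechanisms for which this bound holds over $(a,a')$ alone. Take a maximal set of reachable inputs that are pairwise more than $\delta$ apart, and let $K$ be its size. By maximality, the reachable inputs can be partitioned into $K$ sets of diameter at most $2\delta$. Two independent inputs fall in the same set with probability at least $1/K$, which proves the lemma. ∎

*Proof of Theorem 2.* Fix $v$ and take the upstream network from Lemma 6. In instance $i\ge1$, let
$$
f_v(z)=\eta B\big((z-z_i)/\delta\big),\qquad \eta=c\delta^{\beta_v}\le1,
$$
which lies in $\mathcal F_v$ for small $c$. In instance $0$, let $f_v=0$. The bumps have disjoint supports. Let $E_i$ be the set of actions whose input at $v$ lies in the $i$-th support.

We relay $X_v$ along a path $v=u_0\to\dots\to u_k=Y$ and set all remaining mechanisms to zero. By acyclicity, this path contains no proper ancestor of $v$. The instances differ only in $f_v$. We treat the two terms of (3) in turn, for large $T$.

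*The first term.* Set all noise scales to zero and choose a path attaining $\gamma_v$. For $l\ge1$, let
$$
f_{u_l}(z)=\begin{cases}c\,\chi(z_{u_{l-1}}),&\beta_{u_l}\ge1,\\ c\,|\chi(z_{u_{l-1}})|^{\beta_{u_l}},&\beta_{u_l}<1,\end{cases}
$$
with $c\le1/2$ small. The reward is then a positive constant times $X_v^{\gamma_v}$. Actions outside $E_i$ therefore have gap at least $c\delta^{\beta_v\gamma_v}$.

Take $\delta$ to be a small multiple of $(T\ell^n)^{-1/D_v}$, so that $K\ge4T$. Lemma 1(a) applies with $\Delta=\widetilde\Omega(T^{-\beta_v\gamma_v/D_v})$.

*The second term.* Let $v\in\mathcal S$, set $\sigma_v=1$, and set all other scales to zero. Choose a shortest path and use $f_{u_l}(z)=c\chi(z_{u_{l-1}})$ throughout. The mean reward is $h(f_v(Z_v))$. Here $h(x)=x$ if $v=Y$, and otherwise $h(x)$ is a positive constant times $\mathbb E\chi(x+\omega)$. In both cases $h(0)=0$ and $h'(0)>0$, since $\mathbb E[\omega\chi(\omega)]>0$. For small $\eta$, actions outside $E_i$ thus have gap at least $c\eta$.

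Given the action, every observation is a fixed function of $X_v$, so the divergence per round is at most $\eta^2/2$. Take $\delta$ to be a small multiple of $(T\ell^n)^{-1/(2\beta_v+D_v)}$, so that $K\ge\max\{4,T\eta^2\}$. Lemma 1(b) applies with $\Delta=\widetilde\Omega(T^{-1/(2+D_v/\beta_v)})$.

Choosing the vertex and term that attain $p$ gives $\mathrm{SR}_T=\widetilde\Omega(T^{-1/p})$ and $\mathrm R_T=\widetilde\Omega(T^{1-1/p})$. Since $\mathrm R_T$ is nondecreasing and eventually positive, it is also $\Omega(1)$, which covers $p\le1$. ∎

### B.4 Regret Bounds for Matérn Networks

*Proof of Corollary 1.* The squared norm of the Matérn RKHS of smoothness $\nu$ on $\mathbb R^d$ is equivalent to $\int(1+|\xi|^2)^{\nu+d/2}|\hat f(\xi)|^2\,d\xi$. Its balls are uniformly bounded and closed under pointwise limits. Together with the Lipschitz assumption, this gives compactness and (P1) with $\alpha_v=1$. It also gives (P2) when $\nu\le1$.

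For $\nu>1$, put $k=\lfloor\nu\rfloor+1$. By Cauchy–Schwarz,
$$
\int_{|\xi|>1/\delta}|\hat f|\le C\delta^\nu,\qquad \int_{|\xi|\le1/\delta}|\xi|^k|\hat f|\le C\delta^{\nu-k}.
$$
Discarding the high frequencies and applying Taylor's theorem to the rest gives (P2). Theorem 1 follows.

Since $\gamma_v=1$, we have $\psi_v(x)=x$, and Lemma 3 needs no Gaussian smoothing. The only other use of the noise law is in Lemma 4, which needs only subgaussianity.

For Theorem 2, all $\beta_u\ge1$, so the upstream and relay mechanisms are linear combinations of terms $\chi(z_q)$. Multiply each term by a fixed smooth, compactly supported cutoff in its other coordinates, equal to $1$ on $[-1,1]$. For small $c$, the resulting functions lie in the new classes.

These cutoffs change no observation. Only a noisy $X_v$ can leave $[-1,1]$, and on a shortest path only $u_1$ has $v$ as a parent. Finally, for $\delta\le1$, the function $B(\cdot/\delta)$ has RKHS norm at most $C\delta^{-\nu_v}$ and Lipschitz constant at most $C/\delta$. Bumps of height $c\delta^{\max\{\nu_v,1\}}$ are therefore admissible, and the proof of Theorem 2 applies. ∎
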